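\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rs}{R^*_{\mathrm{sec}}}

\begin{document}
\title{Myopic Adversaries Beyond the Min-Cut: The Secrecy Capacity of Acyclic Networks with Arbitrary Deterministic Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A myopic adversary reads $z_r$ links of a network and then overwrites $z_w$ links, with $z_{ro}$ of his links being read-only. Li, Bitar, Jaggi and Zhang gave formulas for the capacity and the secrecy capacity in terms of the min-cut $C$. We determine how far these can be improved on a known acyclic network with unit-capacity links and deterministic, possibly nonlinear, relays. The secrecy capacity of every such network is either $0$ or $(C-z_w-z_r)^+$, and a finite labelling condition on the graph decides which. When $C-z_w>z_r$, the same condition decides whether the capacity is $C-z_w$. A refinement decides whether the capacity is positive. The min-cut formulas hold for all networks of min-cut $C$ exactly when $C\le z_{ro}+z_w$ or $C>z_{ro}+2z_w$. Throughout the interval between, an explicit network has capacity $C-z_w$ rather than $(C-2z_w)^+$. Deciding whether the secrecy capacity is zero is NP-complete, and linear relays can achieve no positive rate on some networks of capacity $C/2$.
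\end{abstract}

\section{Introduction}

A jammer who sees all the traffic in a network of min-cut $C$ and corrupts $z_w$ links reduces the throughput to $(C-2z_w)^+$~\cite{YC}. A jammer with a limited view may be no worse than $z_w$ erasures. This was shown by Jaggi et al.~\cite{Jaggi} and sharpened for additive errors by Yao et al.~\cite{Yao}. We study the jammer who \emph{overwrites} packets. Following Zhang et al.~\cite{ZhangITW}, he has three kinds of links:
\begin{itemize}
\item $z_{ro}$ links that he reads,
\item $z_{wo}$ links that he overwrites without reading,
\item $z_{rw}$ links that he reads and overwrites.
\end{itemize}
Put $z_r=z_{ro}+z_{rw}$, $z_w=z_{wo}+z_{rw}$ and $z=z_{ro}+z_w$. On $C$ parallel links the capacity and the secrecy capacity are~\cite{ZhangITW}
\begin{equation}\label{eq:old}
(R^*,\Rs)=\begin{cases}(C-z_w,\;C-z_w-z_r)&\text{if } C>z_{ro}+2z_w,\\ ((C-2z_w)^+,\;0)&\text{otherwise.}\end{cases}
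\end{equation}
Li, Bitar, Jaggi and Zhang~\cite{LBJZ} achieved these rates on general networks with random subspace codes, and stated \eqref{eq:old} for each network of min-cut $C$. A threshold of the same form appears in recent work on key distribution with adversarial nodes~\cite{SL}.

The converse for the second line of \eqref{eq:old} is taken in \cite{LBJZ} from the parallel-link case. It shows that \eqref{eq:old} is optimal for the worst network of min-cut $C$, and hence for codes that must work on all of them. It is also asserted there that neither knowledge of the topology nor nonlinear relaying can help. We show that both can, and we find the condition that replaces $C>z_{ro}+2z_w$. All our results concern a known acyclic network whose relays are deterministic but otherwise arbitrary. The adversary, as in \cite{LBJZ}, reads first and then jams.

We define a finite combinatorial object called a \emph{symmetrizer}. Suppose $C>z$. A network without a symmetrizer has $R^*=C-z_w$ and $\Rs=(C-z_w-z_r)^+$. A network with one has $R^*\le z_r$ and $\Rs=0$. Moreover, $R^*=0$ exactly when some symmetrizer admits a certain colouring. For $C\le z$ we prove that \eqref{eq:old} holds on every network. This gives the secrecy capacity in all cases (Theorem~\ref{thm:main}). We do not determine the exact value of $R^*$ when $C>z$, a symmetrizer exists and $R^*>0$.

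Three constructions show what the condition can do. First, a ladder network lowers the threshold for rate $C-z_w$ from $C>z_{ro}+2z_w$ to $C>z_{ro}+z_w$, and no network lowers it further (Theorem~\ref{thm:range}). For example, with $C=2$ and one write-only link, \eqref{eq:old} gives capacity $0$ while the ladder has capacity $1$. Second, the condition is NP-complete, so no efficiently computable parameter can replace the min-cut unless P${}={}$NP (Theorem~\ref{thm:np}). Third, there are networks of capacity $C/2$ on which linear relays achieve nothing, whatever the encoder and decoder (Theorem~\ref{thm:lin}). Table~\ref{tab} compares these results with earlier ones.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|l|}\hline
&\textbf{Network}&\textbf{Relays}&\textbf{Condition for rates $C-z_w$ and $(C-z_w-z_r)^+$}\\\hline
Zhang et al.~\cite{ZhangITW}&parallel links&none&$C>z_{ro}+2z_w$\\\hline
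Li et al.~\cite{LBJZ}&any, unknown&linear&$C>z_{ro}+2z_w$\\\hline
Theorem~\ref{thm:main}&any, known&deterministic&$C>z$ and no symmetrizer (necessary if $C>z_r+z_w$)\\\hline
Theorem~\ref{thm:range}&ladder&deterministic&$C>z_{ro}+z_w$\\\hline
\end{tabular}
\caption{Results for an adversary who reads and then overwrites.}\label{tab}
\end{table}

Several of our ideas have precedents. Kim et al.~\cite{Kim} used backward links across a cut and nonlinear relays for networks with unequal link capacities. Kosut, Tong and Tse~\cite{KTT} used comparisons at relays against adversarial nodes. The threshold $C>z$ was found by Zhang et al.~\cite{ZhangFB} for parallel links with a causal adversary and incorruptible passive feedback. Our ladder obtains it with one use of each link, all links being open to attack. Feasibility of reliable and secure transmission in synchronous directed networks with corrupt nodes was studied in \cite{DW,SR,SPCR}, where the honest nodes are randomized and may interact. From that literature we take the reduction to pairs of adversaries and the use of keys sent backwards. Pruning a list with a hash follows \cite{Jaggi}, and symmetrization is the standard converse method for arbitrarily varying channels~\cite{CN}. The restriction to deterministic relays matters: with randomized relays, finding the secrecy capacity is as hard as multiple-unicast network coding, even with one tapped link and no jamming~\cite{HHLK}.

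The new step is a short header that is as hard to symmetrize as any code. Two correlated keys are flooded through the network, and a relay that sees an inconsistency forwards everything it received. Any ambiguity left at the receiver yields a symmetrizer. A symmetrizer in turn yields an attack on every code.

\section{Preliminaries}

\subsection{Channel Model}

\noindent\textbf{Network model:} The network $\cN$ is a finite directed acyclic graph, with parallel links allowed. Alice is at the source $s$, from which every node is reachable, and Bob is at the sink $t$. Each link carries one packet in $\F_q^n$. A \emph{cut} is a set of links meeting every $s$--$t$ path, and $C$ is the least size of a cut. Links are always listed in topological order.

\noindent\textbf{Encoder model:} Alice's \emph{state} $\omega=(m,r)$ consists of a uniform message $m\in[q^{nR}]$ and independent private randomness $r$ with finite range. Her packets are functions of $\omega$. The encoder is \emph{deterministic} if $r$ is absent. The packets leaving any other node are arbitrary fixed functions of the packets entering it. The code may depend on $\cN$. We write $x_e(\omega)$ for the packet on link $e$ in the absence of jamming, and $x_A(\omega)$ for the packets on a set $A$ of links.

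\noindent\textbf{Adversarial model:} James knows the network and the code. He secretly picks a \emph{position} $a=(\cR,\cW)$, a pair of sets of links with
\[|\cR\setminus\cW|\le z_{ro},\qquad|\cW\setminus\cR|\le z_{wo},\qquad|\cR\cap\cW|\le z_{rw}.\]
The position \emph{touches} the at most $z$ links of $\cR\cup\cW$. James observes $Z=x_{\cR}(\omega)$. He then replaces the packets on $\cW$ by a possibly random function $S$ of $Z$.

\begin{remark}
This is the model of \cite{LBJZ}, in which $Z$ is a function of Alice's codeword and $S$ is a function of $Z$. A stronger, \emph{live} adversary also sees the packets actually sent on $\cR$ during his attack, and may use them on jammed links that have not yet delivered. Our upper bounds apply to him as well, and the ladder code withstands him. The other achievability results in Theorems~\ref{thm:main}, \ref{thm:range} and \ref{thm:lin} are claimed only for the model above. If $z_r=0$ the two models coincide.
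\end{remark}

\noindent\textbf{Code properties:} Bob estimates $m$ from the packets entering $t$. The error probability is averaged over $\omega$ and maximized over James' strategies. The capacity $R^*$ is the supremum of the rates at which it can tend to zero as $n\to\infty$. Our codes work for every fixed $q$, and our upper bounds allow $q$ to vary with $n$.

\noindent\textbf{Secrecy model:} For $\Rs$ we also require $I(m;Z)=0$ at every position. The upper bounds use only $I(m;Z)=o(n)$, with logarithms to base $q$.

\subsection{Markings and Symmetrizers}

Fix positions $a_0=(\cR_0,\cW_0)$ and $a_1=(\cR_1,\cW_1)$. Let $\cU_j$ be the set of links lying on some path that starts at $s$ and avoids $\cR_j$. A \emph{label} is a subset of $\{0,1,*\}$. We call $0$ and $1$ \emph{marks}, and call a label \emph{pure} if it has no star.

Think of two worlds. In world $i$, James is at $a_i$ and Alice has state $\omega_i$. Mark $j$ says that a packet may depend on the part of $\omega_j$ that is hidden from $a_j$. A star says that the packet need not come from an unjammed run of the code.

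\begin{definition}
An \emph{$i$-marking} $\ell$ gives a label to every node and link, subject to three rules.
\begin{itemize}
\item[(M1)] $\ell(s)=\{i\}$. For $v\ne s$, the label $\ell(v)$ is the union of the labels entering $v$, possibly with a star added. The star is compulsory if the union contains both marks, or contains a mark $j$ that is missing from some link of $\cU_j$ entering $v$.
\item[(M2)] A link $e\notin\cW_i$ with tail $v$ has label $\ell(v)$ if $*\in\ell(v)$, and label $\{j\in\ell(v):e\in\cU_j\}$ otherwise.
\item[(M3)] A link $e\in\cW_i$ has any label not containing $i$, except that $\{1-i\}$ is allowed only if $e\in\cU_{1-i}$.
\end{itemize}
\end{definition}
Thus the pure labels are $\emptyset$, $\{0\}$ and $\{1\}$, and a link labelled $\{j\}$ lies in $\cU_j$.

\begin{definition}
A \emph{symmetrizer} consists of positions $a_0,a_1$, an $i$-marking $\ell_i$ for $i=0,1$, and a set $\cB$ of nodes with $t\in\cB$ and $s\notin\cB$. Every link $e$ with head in $\cB$ must satisfy:
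\begin{itemize}
\item[(B1)] $\ell_0(e)=\ell_1(e)$;
\item[(B2)] if this label is nonempty and $e\notin\cW_0\cup\cW_1$, then the tail of $e$ is in $\cB$.
\end{itemize}
The symmetrizer is \emph{colourable} if, in each marking $\ell_i$, the pure nodes and links can be given colours $0$ and $1$ so that:
\begin{itemize}
\item[(C1)] whatever is labelled $\{j\}$ has colour $j$;
\item[(C2)] a pure node has the colour of each incoming link and of each outgoing link outside $\cW_i$;
\item[(C3)] a pure link with head in $\cB$ has the same colour in both markings.
\end{itemize}
\end{definition}

On $C$ parallel links, the conditions amount to saying that each link outside $\cW_0\cup\cW_1$ lies in $\cR_0\cap\cR_1$. So a symmetrizer exists exactly when $C\le z_{ro}+2z_w$. Such a link has colour $i$ in $\ell_i$, so a colourable one exists exactly when $C\le2z_w$. Both statements agree with \eqref{eq:old}.

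\subsection{Communication Scheme}\label{sec:scheme}

Assume $C>z$. Let $\F$ be the field of size $Q=q^{\lceil\sqrt n\rceil}$. A packet consists of a \emph{payload} of $n'$ symbols of $\F$ and a \emph{header}. The number of header symbols is independent of $n$, although it may be exponential in the size of $\cN$. So the payload fills a fraction $1-o(1)$ of the packet. Relays process the payload and each part of the header separately.

\subsubsection{Payload}
Alice takes $n'$ polynomials over $\F$ of degree less than $C-z_w$. When secrecy is not required, the vector $\mu\in\F^N$ of their coefficients is her message. A \emph{share} is the list of their values at one nonzero point. Shares at distinct points are routed along $C$ link-disjoint paths. For each position $a=(\cR,\cW)$, Bob interpolates from $C-z_w$ paths that avoid $\cW$ and obtains a \emph{candidate} $\mu_a$. If James is at $a$, then $\mu_a=\mu$.

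\subsubsection{Keys}
For $\mu=(\mu^{(0)},\dots,\mu^{(N-1)})$ with $N\ge2$, put $h_\mu(\alpha)=\alpha^N+\sum_{l<N}\mu^{(l)}\alpha^l$. A \emph{key} is a triple $k=(\delta,\eta,\gamma)\in\F^2\times\F^2\times\F$, where $\delta=(\alpha,\tau)$. It \emph{accepts} $\mu$ if $\tau=h_\mu(\alpha)$. Two keys $k,k'$ \emph{match} if
\begin{equation}\label{eq:match}
\gamma+\gamma'=\eta\cdot\delta'+\eta'\cdot\delta .
\end{equation}

The header has one part for each pair of distinct positions, with independent randomness. We describe the part for $a_0,a_1$. Alice draws $\alpha_0,\alpha_1,\eta_0,\eta_1,\gamma_0$ uniformly. She completes them to the unique matching keys $k_0,k_1$ that both accept $\mu$. Since $C>z$, there is an $s$--$t$ path $P_j$ untouched by $a_j$. A copy of $k_j$ is routed along $P_j$, and $\kappa_j$ denotes the key that Bob receives on this path.

\subsubsection{Tokens}
In addition, each link $e$ carries a \emph{token} of one of two kinds. A \emph{quiet} token has a slot $j$, holding one key, for each $j$ with $e\in\cU_j$. An \emph{alarm} token is a list with one token for each link entering the tail of $e$; links leaving $s$ have no alarm tokens. By acyclicity, a token holds a bounded number of keys. A malformed string is read as a fixed valid token.

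Alice sends quiet tokens with $k_j$ in slot $j$. Any other node is \emph{quiet} if all its incoming tokens are quiet, all their slots $0$ agree, all their slots $1$ agree, and the two keys match when both occur. A quiet node sends quiet tokens holding these keys. It can do so because a node other than $s$ with an outgoing link in $\cU_j$ has an incoming link in $\cU_j$. A node that is not quiet sends the list of its incoming tokens on every outgoing link. Without jamming, all nodes are quiet.

\subsubsection{Decoder}
Consider a pair whose candidates $\mu_0=\mu_{a_0}$ and $\mu_1=\mu_{a_1}$ differ. An \emph{$i$-explanation} is a hypothetical run of the token protocol in which
\begin{itemize}
\item Alice uses $\kappa_i$ in slot $i$, and a key other than $\kappa_{1-i}$ in slot $1-i$;
\item the links of $\cW_i$ are overwritten by tokens that do not hold $\kappa_i$ in any slot $i$, at any depth;
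\item Bob receives the tokens that he actually received.
\end{itemize}
Position $a_i$ is \emph{plausible} in this pair if both of the following hold:
\begin{itemize}
\item[(P1)] $\kappa_i$ accepts $\mu_i$ and does not accept $\mu_{1-i}$;
\item[(P2)] either $\kappa_{1-i}$ accepts $\mu_i$, or else $\kappa_0,\kappa_1$ do not match and an $i$-explanation exists.
\end{itemize}
Bob looks for a position that is plausible against every position with a different candidate, and outputs its candidate.

\subsection{Error Event}

\begin{definition}
Let James be at $a_i$. A \emph{forgery} occurs in the pair $a_0,a_1$ if
\begin{itemize}
\item[(E1)] an injected token holds $k_i$ in a slot $i$, at any depth; or
\item[(E2)] $\kappa_{1-i}\ne k_{1-i}$ and $\kappa_{1-i}$ matches $k_i$; or
\item[(E3)] $k_i$ accepts a candidate other than $\mu$.
\end{itemize}
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:main}
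Let $\cN$ be a known acyclic network with min-cut $C$ and deterministic relays, and let James read and then jam. If $C\le z$, then $R^*=(C-2z_w)^+$ and $\Rs=0$. If $C>z$, the following hold.
\begin{itemize}
\item[(a)] If $\cN$ has no symmetrizer, then $R^*=C-z_w$ and $\Rs=(C-z_w-z_r)^+$. If also $C-z_w>z_r$, deterministic encoders achieve $R^*$.
\item[(b)] If $\cN$ has a symmetrizer, then $\Rs=0$ and $(C-2z_w)^+\le R^*\le z_r$.
\item[(c)] $R^*=0$ if and only if $\cN$ has a colourable symmetrizer.
\end{itemize}
\end{theorem}

The remaining theorems refer to the same model.

\begin{theorem}\label{thm:range}
If $C\le z_{ro}+z_w$ or $C>z_{ro}+2z_w$, then \eqref{eq:old} holds for every network of min-cut $C$. If $z_{ro}+z_w<C\le z_{ro}+2z_w$, then some network of min-cut $C$ has $R^*=C-z_w$ and $\Rs=(C-z_w-z_r)^+$, even against a live adversary. In this range, each integer from $(C-2z_w)^+$ to $z_{ro}$ is also the capacity of some network of min-cut $C$.
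\end{theorem}

\begin{theorem}\label{thm:np}
Given $\cN$ and $(z_{ro},z_{wo},z_{rw})$, it is NP-complete to decide whether $\Rs=0$. This remains true for $z_r=0$, where $R^*=\Rs\in\{0,(C-z_w)^+\}$.
\end{theorem}

\begin{theorem}\label{thm:lin}
For $w\ge6$ and $(z_{ro},z_{wo},z_{rw})=(1,2,w-2)$, some network with $C=2w$ has $R^*=w$ and $\Rs=1$, but supports no positive rate if the relay functions are $\F_q$-linear.
\end{theorem}

\section{Analysis}

We prove Theorem~\ref{thm:main} in Sections~\ref{sec:sketch}--\ref{sec:sec}, and the other theorems in Section~\ref{sec:ex}.

\subsection{Sketch of the achievability proof}\label{sec:sketch}

At position $a_i$, James never sees $k_i$. Forgeries are therefore rare, and without them his true position is plausible. It remains to rule out two plausible positions. Given two explanations of the same received tokens, we mark each link by which of $\kappa_0,\kappa_1$ it carries, and we star the alarms. Since $\kappa_0$ and $\kappa_1$ do not match, the relay's test enforces (M1). An alarm reveals all the inputs of its sender, so agreement between the two explanations spreads backwards from Bob. This is (B2).

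\subsection{Detailed proof of the achievability}

\begin{lemma}\label{lem:forge}
For every $\mu$ and every strategy of James, a forgery has probability $O(N/Q)=o(1)$.
\end{lemma}
\begin{proof}
The number of pairs is bounded, so fix one in which James is at $a_i$. Condition on Alice's payload, the keys of all other pairs, the key $k_{1-i}$ and James' coins. Then $(\alpha_i,\eta_i)$ is still uniform, because $\gamma_{1-i}$ is uniform and independent of $\alpha_0,\alpha_1,\eta_0,\eta_1$. The unjammed run has only quiet tokens, and $\cR_i$ is disjoint from $\cU_i$ and $P_i$. So $Z$ is fixed by the conditioning. Hence the injected tokens, $\kappa_{1-i}$ and the candidates are fixed too.

Each injected key has first coordinate $\alpha_i$ with probability $1/Q$, which bounds (E1). For $\mu'\ne\mu$, the nonzero polynomial $h_\mu-h_{\mu'}$ has fewer than $N$ roots, which bounds (E3). For (E2), write $\kappa_{1-i}-k_{1-i}=(\delta,\eta,\gamma)\ne0$. Subtracting two instances of \eqref{eq:match} gives
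\[\gamma=\eta_i\cdot\delta+\eta\cdot(\alpha_i,h_\mu(\alpha_i)).\]
If $\delta\ne0$, this has probability $1/Q$ over $\eta_i$. If $\delta=0$, it is a nontrivial equation of degree at most $N$ in $\alpha_i$, since $1$, $\alpha$ and $h_\mu(\alpha)$ are linearly independent.
\end{proof}

\begin{lemma}\label{lem:true}
Suppose James is at $a_i$, there is no forgery, and $\mu_0\ne\mu_1$. Then $a_i$ is plausible.
\end{lemma}
\begin{proof}
We have $\kappa_i=k_i$ and $\mu_i=\mu$, so (P1) follows from the absence of (E3). Suppose $\kappa_{1-i}$ does not accept $\mu$. Then $\kappa_{1-i}\ne k_{1-i}$. Since (E2) does not occur, $\kappa_0$ and $\kappa_1$ do not match. Since (E1) does not occur, the actual run is an $i$-explanation.
\end{proof}

\begin{lemma}\label{lem:extract}
If $a_0$ and $a_1$ are both plausible in their pair, then $\cN$ has a symmetrizer.
\end{lemma}
\begin{proof}
Condition (P1) for $a_{1-i}$ excludes the first alternative of (P2) for $a_i$. So $\kappa_0,\kappa_1$ do not match, and we may fix an $i$-explanation for each $i$.

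Let $\ell_i(e)$ describe the token delivered on $e$ in the $i$-explanation. It contains $*$ if the token is an alarm. It contains $j$ if the token holds $\kappa_j$ in a slot $j$, at any depth. Put $\ell_i(s)=\{i\}$. Give each other node the union of its incoming labels, with a star if the node is not quiet.

At a quiet node the union cannot contain both marks, because $\kappa_0,\kappa_1$ do not match. If it contains $j$, then every incoming link in $\cU_j$ holds $\kappa_j$. This proves (M1). Rule (M2) follows from the relay rule and from Alice's keys in an explanation. Rule (M3) holds because injected tokens lack mark $i$, and quiet tokens have a slot $j$ only on $\cU_j$.

Let $\cB$ consist of the nodes $v\ne s$ such that
\begin{itemize}
\item[(i)] $v$ receives the same tokens in both explanations, or
\item[(ii)] $\ell_0(v)=\ell_1(v)=\{j\}$ for some $j$.
\end{itemize}
The sink satisfies (i). Let $e$ be a link from $u$ to $v\in\cB$. In case (i), (B1) is immediate. In case (ii), both labels of $e$ are $\{j\}$ if $e\in\cU_j$, and both are empty otherwise.

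Now suppose that $e\notin\cW_0\cup\cW_1$ and that its label is nonempty. If the label has a star, then $v$ satisfies (i), so $u$ sent the same alarm in both explanations. Thus $u\ne s$ and $u$ satisfies (i). If the label is $\{j\}$, then (M2) gives $\ell_0(u)=\ell_1(u)=\{j\}$. Thus $u\ne s$ and $u$ satisfies (ii). This proves (B2).
\end{proof}

Suppose there is no symmetrizer and no forgery. By Lemma~\ref{lem:true}, James' true position passes Bob's test. By Lemma~\ref{lem:extract}, every position with a different candidate fails against it. So Bob outputs $\mu$, and Lemma~\ref{lem:forge} gives $R^*\ge C-z_w$.

The claim about deterministic encoders follows from the next lemma. As in \cite{DJL,LBJZ}, it uses the fact that James' view leaves many messages possible.

\begin{lemma}
Any achievable rate $R>z_r$ is achievable with a deterministic encoder (for fixed $q$).
\end{lemma}
\begin{proof}
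Take a code with error $\epsilon$, and fix an independent sample $r_m$ of Alice's randomness for each $m$. For a position and values $Z,S$, let $T_{Z,S}$ count the messages $m$ such that $(m,r_m)$ produces $Z$ and is decoded wrongly under $S$. Let $\lambda_{Z,S}$ be its mean. Then $\sum_Z\max_S\lambda_{Z,S}\le\epsilon q^{nR}$.

Since $T_{Z,S}$ is a sum of independent indicators, $\mathbb{E}\exp(T_{Z,S})\le\exp(2\lambda_{Z,S})$. Hence $T_{Z,S}\le2\lambda_{Z,S}+n^2$ except with probability $\exp(-n^2)$. There are only $q^{O(n)}$ choices of position, $Z$ and $S$, so some sample satisfies all these bounds. Its error is at most $2\epsilon+n^2q^{n(z_r-R)}$.
\end{proof}

\begin{lemma}\label{lem:pos}
If $C>z$ and no symmetrizer is colourable, then $R^*>0$.
\end{lemma}
\begin{proof}
Add a message slot to each quiet token, which Alice fills with $\mu$. A quiet token is valid only if all its keys accept its message. A node is quiet only if, in addition, its incoming messages agree. Each token holds a bounded number of messages. So everything fits in a packet when $n'=\lfloor\theta\sqrt n\rfloor$ for a small constant $\theta>0$, and the rate is positive.

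In an $i$-explanation, require also that Alice sends $\mu_i$, and that $\kappa_i$ accepts no injected message other than $\mu_i$. Extend (E3) to cover injected messages. Lemmas~\ref{lem:forge}--\ref{lem:extract} hold with the same proofs. It suffices to colour the symmetrizer of Lemma~\ref{lem:extract}.

Give a pure node or link colour $0$ if $\kappa_0$ accepts its message, and colour $1$ otherwise. Then (C2) holds. No message in the $i$-explanation is accepted by both $\kappa_0$ and $\kappa_1$: it would have to be $\mu_i$, which $\kappa_{1-i}$ rejects by (P1). Whatever is labelled $\{j\}$ has a message accepted by $\kappa_j$, so (C1) follows. Finally, (C3) is immediate at nodes of type (i), and follows from (C1) and (C2) at nodes of type (ii).
\end{proof}

\subsection{Converse}

We start with the standard bounds. A Reed--Solomon code over $C$ link-disjoint paths gives $R^*\ge(C-2z_w)^+$. If James jams only links of a cut, then the packets delivered on that cut determine Bob's input, because relays are deterministic. Let him put zeros on the last $\min\{z_w,C\}$ links of a minimum cut. Bob's input is then a function of $x_A(\omega)$, where $A$ consists of the first $(C-z_w)^+$ links. Fano's inequality gives
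\begin{equation}\label{eq:cut}
nR\le I(m;x_A(\omega))+o(n),
\end{equation}
and so $R^*\le(C-z_w)^+$.

The main step turns a symmetrizer into an attack on an arbitrary code. The two worlds are joined through auxiliary states that James knows in both.

\begin{lemma}\label{lem:attack}
Suppose $\cN$ has a symmetrizer, and a code has error at most $\epsilon$. Then $m$ can be guessed from $x_{\cR_0}(\omega)$ with probability at least $1-2\epsilon$. If the symmetrizer is colourable, then $1-2\epsilon\le q^{-nR}$.
\end{lemma}
\begin{proof}
\emph{The states.} Let $\omega'=(\omega'_0,\omega'_1)$, where each $\omega'_j$ has the law of Alice's state. For the first claim take $\omega_0'=\omega_1'$ and ignore colours. For the second take them independent. Given $\omega'$, draw $\omega_0$ and $\omega_1$ independently, with $\omega_j$ drawn from the law of Alice's state conditioned on
\[x_{\cR_j}(\omega_j)=x_{\cR_j}(\omega'_j)=:Z_j .\]
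Then $\omega_j$ has the law of Alice's state, and given $Z_j$ it is independent of $(\omega',\omega_{1-j})$. In world $i$, Alice has state $\omega_i$ and James is at $a_i$. He can sample $(\omega',\omega_{1-i})$ with the correct joint law from $Z_i$ alone.

A link outside $\cU_j$ either lies in $\cR_j$, or leaves a node other than $s$ whose incoming links all lie outside $\cU_j$. By induction,
\begin{equation}\label{eq:known}
x_e(\omega_j)=x_e(\omega'_j)\qquad\text{for all }e\notin\cU_j .
\end{equation}
The \emph{nominal packet} of a pure link $e$ is $x_e(\omega_j)$ if its label is $\{j\}$. It is $x_e(\omega'_j)$ if its label is empty and its colour is $j$.

\emph{The attacks.} We define the packet $y^i_e$ delivered on $e$ in world $i$, in topological order and for both worlds together. If $e\notin\cW_i$, the code determines it. For $e\in\cW_i$ there are two cases.
\begin{itemize}
\item If the head of $e$ is in $\cB$ and $e\notin\cW_{1-i}$, put $y_e^i=y_e^{1-i}$.
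\item Otherwise, let $y^i_e$ be the nominal packet if $\ell_i(e)$ is pure, and zero if it is not.
\end{itemize}
We prove three statements by induction along the links:
\begin{itemize}
\item[(1)] if $\ell_i(e)$ is pure, then $y_e^i$ is the nominal packet;
\item[(2)] if $j\notin\ell_i(e)$, then $y^i_e$ is a function of $(\omega',\omega_{1-j})$;
\item[(3)] if the head of $e$ is in $\cB$, then $y_e^0=y_e^1$.
\end{itemize}
For pure labels, (1) implies (2).

First let $e\notin\cW_i$ have tail $v$. If $\ell_i(v)$ is empty with colour $j$, then all inputs of $v$ come from the unjammed run of $\omega_j'$, and so does its output. Suppose $\ell_i(v)=\{j\}$. If $v=s$, its output is $x_e(\omega_j)$. Otherwise, by (M1), the incoming links in $\cU_j$ have label $\{j\}$, and the others have empty label and colour $j$. By \eqref{eq:known}, all of them agree with the unjammed run of $\omega_j$. So again $y_e^i=x_e(\omega_j)$, which is nominal by (M2) and \eqref{eq:known}. If $\ell_i(v)$ has a star, then $\ell_i(e)$ contains every incoming mark, and (2) is inherited from the inputs.

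Next let $e\in\cW_i$. In the first case of the definition, (1) and (2) are inherited from the other world by (B1) and (C3). In the second case they are immediate.

For (3), a link in exactly one of $\cW_0,\cW_1$ has equal packets by definition. A link in both has equal packets by (B1) and (C3). A link in neither has either an empty label or, by (B2), its tail in $\cB$. In the former case it carries the same nominal packet in both worlds. In the latter its tail is not $s$ and has the same inputs in both worlds.

\emph{Conclusion.} By (M3) and (2), James can compute every packet that he must inject. By (3), Bob has the same output in both worlds. So the messages $m_0,m_1$ of $\omega_0,\omega_1$ agree with probability at least $1-2\epsilon$. In world $0$, James sampled $m_1$ from $Z_0$, which proves the first claim. In the coloured construction $m_0$ and $m_1$ are independent, which proves the second.
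\end{proof}

Since $Z_0$ takes at most $q^{nz_r}$ values, the first claim gives $1-2\epsilon\le q^{n(z_r-R)}$. Thus a symmetrizer forces $R^*\le z_r$. The second claim and Lemma~\ref{lem:pos} prove Theorem~\ref{thm:main}(c).

The next lemma adapts the parallel-link attack of \cite{ZhangITW}. It shows what that attack needs on a general network: a later link of the cut may depend on an earlier one, and James must then read the earlier one.

\begin{lemma}\label{lem:blocks}
Split a cut into consecutive blocks $D,K_0,K_1,J$ with $|K_i|+|J|\le z_w$ for $i=0,1$. Suppose that either $|D|+|K_0|\le z_{ro}$, or $|D|\le z_{ro}$ and no path meets both $K_0$ and $K_1$. Then $R^*\le|D|$.
\end{lemma}
\begin{proof}
Let $\omega_0,\omega_1$ be copies of Alice's state that share $x_D$ and are independent given it. Let $y$ be the packets on $K_1$ when Alice has state $\omega_0$ and $K_0$ is overwritten by $x_{K_0}(\omega_1)$.

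In world $0$, James reads $D$, samples $\omega_1$, and writes $x_{K_0}(\omega_1)$ on $K_0$. In world $1$, he reads $D\cup K_0$, samples $\omega_0$, and writes $y$ on $K_1$. Under the second hypothesis $y=x_{K_1}(\omega_0)$, so he need not read $K_0$. In both worlds he writes zeros on $J$. The cut delivers $(x_D,x_{K_0}(\omega_1),y,0)$ in both. As before, $1-2\epsilon\le q^{n(|D|-R)}$.
\end{proof}

Let $C\le z$. If $C\le z_w$, then $R^*=0$ by \eqref{eq:cut}. Otherwise split a minimum cut with $|D|=(C-2z_w)^+$, $|J|=(2z_w-C)^+$ and $|K_i|=z_w-|J|$. Then $|D|+|K_0|=C-z_w\le z_{ro}$. Hence $R^*=(C-2z_w)^+$.

\subsection{Secrecy capacity}\label{sec:sec}

James can read any $\min\{z_r,|A|\}$ links of the set $A$ in \eqref{eq:cut}. Under secrecy these give $o(n)$ information about $m$, and each other link adds at most $n$. So $\Rs\le(C-z_w-z_r)^+$, which is zero if $C\le z$. If there is a symmetrizer, Lemma~\ref{lem:attack} and Fano's inequality give $nR\le I(m;Z_0)+1+2\epsilon nR$. Hence $\Rs=0$.

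Now suppose there is no symmetrizer and $C-z_w>z_r$. We use ramp secret sharing. In each payload polynomial, make the $z_r$ lowest coefficients uniformly random, and let $\mu$ consist of the remaining coefficients. Any $z_r$ shares at distinct nonzero points are then uniform and independent of $\mu$. Let $L$ be twice the number of pairs of positions. Make $\mu^{(0)},\dots,\mu^{(L-1)}$ uniformly random, and let the other coordinates be $m$. The values of $h_\mu$ at any $L$ distinct points are then uniform and independent of $m$.

James' view is a function of at most $z_r$ shares and of the keys. The keys depend on $\mu$ only through at most $L$ values of $h_\mu$, at points independent of $\mu$. So $I(m;Z)=0$. The reliability proof is unchanged, and the rate tends to $C-z_w-z_r$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Extremal networks}\label{sec:ex}

We use one consequence of the marking rules repeatedly:
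\begin{equation}\label{eq:pass}
\text{if $j\in\ell_i(v)$, then $j\in\ell_i(e)$ for every link $e\notin\cW_i\cup\cR_j$ leaving $v$.}
\end{equation}
This is clear if $v$ has a star. Otherwise $v$ is $s$ or has an incoming link in $\cU_j$, and so $e\in\cU_j$.

A \emph{bundle} is a set of $C+2z+1$ parallel links. A \emph{rung} is a link whose tail is $s$ or receives a bundle from $s$, and whose head is $t$ or sends a bundle to $t$.

For a graph $H$ on $\{1,\dots,C\}$, the network $\cN(H)$ has relays $u_j,v_j$ for $1\le j\le C$. It has bundles $s\to u_j$ and $v_j\to t$, and a single link $u_j\to v_j$, called rung $j$. It also has a bundle $v_i\to u_j$ for each edge $ij$ of $H$ with $i<j$. The network is acyclic, and the rungs form a minimum cut. The \emph{ladder} is $\cN(H)$ with $H$ complete.

\begin{proof}[Proof of Theorem~\ref{thm:range}]
The case $C\le z$ is part of Theorem~\ref{thm:main}. The case $C>z_{ro}+2z_w$ is due to \cite{LBJZ}, and it also follows from Theorem~\ref{thm:main}(a). Indeed, in a symmetrizer some $s$--$t$ path would avoid $\cR_0\cup\cW_0\cup\cW_1$. By \eqref{eq:pass} it would carry mark $0$ in $\ell_0$, and (B2) would force $s\in\cB$.

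\emph{The ladder code.} Let $C>z$. We use the payload of Section~\ref{sec:scheme} with one-time authentication tags~\cite{WC}. For $i\le j$, Alice draws a uniform key $(\alpha_{ij},\beta_{ij})\in\F^2$, which \emph{belongs to} $i$. The tag of $\mu$ under $(\alpha,\beta)$ is $\beta+\alpha h_\mu(\alpha)$.

Each link of the bundle $s\to u_j$ carries a different share and a copy of the keys belonging to $j$. Thus $u_j$ always recovers the payload by Reed--Solomon decoding, and its keys by majority. On rung $j$ it sends the $j$th share, its keys, and the tags of $\mu$ under the keys $(i,j)$ for all $i\le j$. For $i<j$ it uses the key received from $v_i$. Node $v_j$ copies its input to all its outgoing links, and receivers decode by majority. So Bob and all later relays agree on what each rung delivered.

Bob forms a candidate from each set of $C-z_w$ rungs, and one of these is $\mu$. Rung $j$ \emph{endorses} a candidate if all its $j$ tags are correct for that candidate under the keys that Bob received. He outputs a candidate endorsed by the last rung that endorses any.

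Assign to index $j$ the bundle $s\to u_j$, rung $j$, and all links leaving $v_j$. Since $C>z$, some index $g$ has no touched link. Rung $g$ endorses $\mu$, and the keys belonging to $g$ are delivered correctly. Condition on the payload, all other keys, James' coins, and the tags of $\mu$ under the keys belonging to $g$. This fixes everything that even a live James sees or does. It therefore fixes the candidates and all received tags, while each $\alpha_{gj}$ remains uniform. For a rung $j\ge g$ to endorse $\mu'\ne\mu$, the nonconstant polynomial $\alpha(h_{\mu'}(\alpha)-h_\mu(\alpha))$ must take a fixed value at $\alpha_{gj}$. This has probability at most $N/Q$. So the error tends to zero, and the rate tends to $C-z_w$.

For secrecy, use the payload of Section~\ref{sec:sec} with $L=2C^2$. Each read link reveals at most one of Alice's shares. Give James these shares and all the keys, which together are independent of $\mu$. The tags of the unjammed and the actual run then reveal at most $L$ values of $h_\mu$. Given $m$ and the earlier values, the value at each new point is uniform, even if James chose that point adaptively. So his view is independent of $m$.

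\emph{The other values.} Let $\rho$ be an integer with $(C-2z_w)^+\le\rho\le z_{ro}$. Join the sink of the ladder to a new sink by $\rho+2z_w\ge C$ parallel links. The min-cut is still $C$. Since $\rho<C-z_w$, the old sink can decode at rate $\rho$ and re-encode with a Reed--Solomon code. Lemma~\ref{lem:blocks}, applied to the new links with $|D|=\rho$ and $|K_i|=z_w$, gives $R^*\le\rho$.
\end{proof}

\begin{lemma}\label{lem:rung}
In any symmetrizer the following hold.
\begin{itemize}
\item[(a)] If there is a bundle from $u$ to $v$, then $\ell_i(u)\subseteq\ell_i(v)$.
\item[(b)] Each rung has the same label in both markings. This label is empty if the rung is outside $\cW_0\cup\cW_1$.
\item[(c)] A rung untouched by $a_j$ has mark $j$ and lies in $\cW_{1-j}$.
\end{itemize}
\end{lemma}
\begin{proof}
Each bundle has a link touched by neither position. By (M2) and \eqref{eq:pass}, that link carries the whole label of its tail. This proves (a). It also shows that the tail of a rung has mark $i$ in $\ell_i$. This tail is outside $\cB$, since otherwise (B2) would put $s$ in $\cB$.

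If a rung has a nonempty label in either marking, then so does its head. The head is $t$, or lies in $\cB$ by (B2) applied to its untouched link to $t$. Now (B1) and (B2) give (b). Part (c) follows from \eqref{eq:pass} and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
By Theorem~\ref{thm:main}, $\Rs=0$ exactly when $C\le z_r+z_w$ or a symmetrizer exists. A symmetrizer can be checked in polynomial time, so the problem is in NP. The values for $z_r=0$ also follow from Theorem~\ref{thm:main}.

Let $z_r=0$ and $z_w=C-K$, where $1\le K\le C/2$. We claim that $\cN(H)$ has a symmetrizer exactly when $H$ has disjoint vertex sets $A_0,A_1$ of size $K$ with no edge between them.

Given a symmetrizer, let $A_i$ index $K$ of the rungs outside $\cW_i$. By Lemma~\ref{lem:rung}(c), these sets are disjoint, and the rungs of $A_i$ have mark $i$ in both markings. Suppose that $j\in A_i$ and $l\in A_{1-i}$ are adjacent, with $j<l$. In $\ell_{1-i}$, mark $i$ passes from rung $j$ through $v_j$ and $u_l$ to rung $l$. So rung $l$ has mark $i$ in $\ell_i$ too. But it lies in $\cW_i$, contradicting (M3).

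Conversely, given $A_0,A_1$, let $\cW_i$ consist of the rungs outside $A_i$. In $\ell_i$, label the rungs of $A_{1-i}$ by $\{1-i,*\}$ and the other jammed rungs by $\emptyset$. Star every $u_j$, and add other stars only where compulsory. Since $A_i$ has no neighbour in $A_{1-i}$, induction shows that the rungs of $A_i$ get label $\{i,*\}$. Thus the markings agree on all rungs, and $\cB=\{t,v_1,\dots,v_C\}$ gives a symmetrizer.

It is NP-complete to decide whether a bipartite graph contains a complete bipartite subgraph with $K$ vertices on each side \cite[problem GT24]{GJ}. Taking $H$ to be the complement of that graph completes the reduction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Here $z_w=w$, $z_r=w-1$ and $z=w+1$. The relays are $v,u_0,u_1$, and there is a bundle $v\to t$. For each $p\in\{0,1\}$ there are
\begin{itemize}
\item a set $E_p$ of $w-2$ links $s\to v$, and one link $d_p:s\to t$;
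\item a bundle $s\to u_p$, and single links $f_p:v\to u_p$ and $g_p:u_p\to t$.
\end{itemize}
The $2w$ rungs are the links of $E_0\cup E_1$ together with $d_0,d_1,g_0,g_1$. They form a minimum cut.

Suppose there is a symmetrizer. Each position leaves at least $w-1\ge5$ rungs untouched, so it leaves one in $E_0\cup E_1$. By Lemma~\ref{lem:rung} and (M1), $v$ has label $\{0,1,*\}$ in both markings. If $\cW_i$ contained neither $f_p$ nor $g_p$, then $g_p$ would have both marks in $\ell_i$, and hence in both markings. By (M3) it would lie outside $\cW_0\cup\cW_1$, contradicting Lemma~\ref{lem:rung}(b).

So each $\cW_i$ contains at most $w-2$ of the $2w-2$ rungs other than $g_0,g_1$. By Lemma~\ref{lem:rung}(c), each of these rungs is touched by $a_0$ or lies in $\cW_1$. That accounts for at most $2(w-2)+1$ rungs, a contradiction. Theorem~\ref{thm:main}(a) gives $R^*=w$ and $\Rs=1$.

Now let $v$ be linear, so that $f_p$ carries $M_{p0}y_0+M_{p1}y_1$ when $E_0,E_1$ deliver $y_0,y_1$. Take independent states $\omega_0,\omega_1$, and put
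\[\phi_p=M_{p0}\,x_{E_0}(\omega_0)+M_{p1}\,x_{E_1}(\omega_1).\]
In world $i$, let $p=1-i$. James reads $f_p$ and $E_p$, and jams $E_p$, $d_p$ and $g_p$. He samples $\omega_p$ and writes its unjammed packets on $E_p$ and $d_p$. He can compute
\[\phi_p=x_{f_p}(\omega_i)-M_{pp}\,x_{E_p}(\omega_i)+M_{pp}\,x_{E_p}(\omega_p).\]
On $g_p$ he writes what $u_p$ sends when Alice has state $\omega_p$ and $f_p$ delivers $\phi_p$. Node $v$ has the same inputs in both worlds, and so does Bob. Hence the error is at least $(1-q^{-nR})/2$.
\end{proof}

\end{document}
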